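\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,bbm,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IND}{\mathbbm{1}}
\newcommand{\EL}{\E{\cal L}_{\hat f}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{The metric complexity of learning bounded subsets of $L_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how hard it can be to learn a bounded subset of $L_p$, $p>2$, that has a prescribed $L_2$ geometry, when the target belongs to $L_p$. The answer is the fixed point of a weighted chaining functional with exponent $q=2p/(p-2)$. Below that fixed point, every class has an almost isometric copy on which all procedures fail. Above it, a learner who knows the distances up to a factor of $2$ succeeds. We also obtain the exact minimax rates under polynomial empirical entropy, with no prior information on distances. The phase transition occurs at entropy exponent $q$ rather than $2$.
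\end{abstract}

\section{Introduction}
A learning problem is a triplet $(F,X,Y)$. Here $F$ is a class of functions on a probability space $(\Omega,\mu)$, $X$ has law $\mu$, and $Y$ is a real random variable. The learner knows $F$, observes $N$ independent copies $(X_i,Y_i)_{i=1}^N$ of $(X,Y)$, and has to produce a function $\hat f$ whose risk is almost as small as the best risk in $F$. Thus, writing $R(f)=\E(f(X)-Y)^2$, the aim is that
$$
\EL=R(\hat f)-\inf_{f\in F}R(f)\leq\eps \quad\text{with probability at least } 1-\delta .
$$
Procedures are \emph{unrestricted}: $\hat f$ may be any element of $L_2(\mu)$. Whenever we write $f^*$, we assume that $R$ has a minimizer in $F$ and that $f^*$ is one.

This note concerns triplets for which, for some $2<p\leq\infty$,
\begin{equation}\label{eq:bounded}
\sup_{f\in F}\|f\|_{L_p}\leq M \quad\text{and}\quad \|Y\|_{L_p}\leq M .
\end{equation}
Define $q$ by $1/q=1/2-1/p$, let $p'$ be the conjugate index of $p$, let $D$ be the unit ball of $L_2$, and let $\mu_N$ be the empirical measure of $(X_i)_{i=1}^N$. Unless stated otherwise, constants depend only on $p$, including those implicit in $\lesssim$ and $\sim$.

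For $p=\infty$ the classical estimates are given by local Rademacher averages \cite{BBM}. Mendelson extended them to $p>4$. For convex classes his result is as follows.

\begin{framed}
\begin{Theorem}[\cite{MenLp}]\label{thm:source}
Let $p>4$, let $F$ be convex and assume \eqref{eq:bounded}. Set $r=\sqrt\eps$, $F_r=(F-f^*)\cap rD$ and $\xi_i=f^*(X_i)-Y_i$, and let $(\eps_i)$ be independent random signs. Suppose that
\begin{equation}\label{eq:rad}
\E\sup_{g\in F_r}\Big|\frac1N\sum_{i=1}^N\eps_ig(X_i)\Big|\leq cr\Big(\frac rM\Big)^{q/2},\qquad
\E\sup_{g\in F_r}\Big|\frac1N\sum_{i=1}^N\eps_i\xi_ig(X_i)\Big|\leq cr^2,
\end{equation}
and that
\begin{equation}\label{eq:conf}
N\geq c_0\Big(\frac{M^2}{\eps}\Big)^{q/2}\log\Big(\frac2\delta\Big).
\end{equation}
Then there is a procedure that uses $\sim N$ observations and satisfies $\EL\lesssim\eps$ with probability at least $1-\delta$.
\end{Theorem}
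\end{framed}

The sharpness of Theorem \ref{thm:source} is supported in \cite{MenLp} by special classes, consisting of multiples of indicator functions. That leaves open what \eqref{eq:bounded} costs for a class of a given shape, for example an ellipsoid. We answer this question for every $L_2$ geometry and every $p>2$.

\subsection{The difficulty of lower bounds in $L_p$}
The lower bounds that apply to an arbitrary geometry are usually based on a single separated set. They lead to fixed points of the local entropy, which are the right answer when the regression function belongs to $F$ and the noise is well behaved (see \cite{YB} and, for heavy-tailed noise, \cite{LN}).

When $Y$ is arbitrary, all scales contribute to the known upper bounds. The best ones that depend only on the geometry are due to Bartl and Mendelson \cite{BM} and to Mendelson \cite{MenNew}. They show that a gaussian fixed point suffices if the learner knows $L_2$ distances up to a constant factor and the triplet satisfies an $L_4$--$L_2$ norm equivalence. Some information on $\mu$ is needed for any purely metric bound \cite{DKRZ}. Norm equivalence, however, is exactly what \eqref{eq:bounded} does not provide.

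A sharp lower bound faces two obstacles. The first is that the errors made at different scales must be added up, although all scales draw on the one budget $\|Y\|_{L_p}\leq M$. The second is that an unrestricted procedure can make up for its errors by leaving $F$. This is an issue even for $p=\infty$: for empirical entropy of order $t^{-\beta}$, $\beta>2$, the upper bound in \cite{RST} is $N^{-1/\beta}$, while the lower bound proved there for unrestricted procedures is $N^{-1/(\beta-1)}$. See \cite{LRS} for a lower bound in the bounded case in terms of worst-case offset Rademacher averages.

The interplay between entropy and moments has been studied for least squares and related estimators \cite{HW,KP,DLX}, and chaining upper bounds for losses without a variance appear in \cite{FLS}. We know of no two-sided estimate under \eqref{eq:bounded} that holds for a general geometry.

\subsection{The main result}
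A heuristic computation at one scale shows which exponent to expect.

\begin{Example}
Take $2^k$ orthogonal functions of norm $\alpha$, each a multiple of a random sign on a common event of probability $k/8N$. Let $Y$ be one of them, rescaled to have $L_p$ norm $M$. Then $\|Y\|_{L_2}\sim M(k/N)^{1/q}$. The sample reveals about $k/8$ bits, too few to identify the function. For small $\alpha$, missing it costs $\sim M\alpha(k/N)^{1/q}$.
\end{Example}

To combine scales one has to divide $M$ between them, using a vector in the unit ball of $\ell_p$. From here on set
$$
S=\lfloor\log_2N\rfloor \quad\text{and}\quad u_s=2^s/N .
$$

\begin{Definition}
Let $(T,d)$ be a (pseudo)metric space. A sequence $(T_s)_{s=0}^S$ of nonempty subsets of $T$ is \emph{admissible} if $|T_s|\leq2^{2^s}$. Set
$$
\Gamma(T)=\sup_{a\geq0,\ \|a\|_{\ell_p}\leq1}\ \inf_{(T_s)}\ \sup_{t\in T}\ \sum_{s=0}^Sa_s\,u_s^{1/q}\,d(t,T_s),
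$$
with the infimum taken over admissible sequences. We write $\Gamma_{\geq\lambda}(T)$ when the sum is restricted to the indices with $u_s^{1/q}\geq\lambda$.
\end{Definition}

Note that $\Gamma(T')\leq2\Gamma(T)$ if $T'\subset T$, and likewise for $\Gamma_{\geq\lambda}$. For $p=\infty$, $\Gamma$ is a truncated form of $\gamma_2(T)/\sqrt N$, where $\gamma_2$ is Talagrand's functional \cite{TalBook}. Exponents $q>2$ are familiar from stable processes \cite{MP}. However, for $p<\infty$ the weights can be neither dropped nor moved inside the infimum (Example \ref{ex:order}).

\begin{Definition}
Let $H$ be a class on $(\Omega_0,\nu)$ that is bounded by $M$ in $L_p(\nu)$ and totally bounded in $L_2(\nu)$. Denote the $L_2(\nu)$ distance by $d$ and the closed balls of $H$ by $B(h,\rho)$. For $0<\eta\leq1/2$, an \emph{$\eta$-copy} of $H$ is a class $F=\{f_h:h\in H\}$, on any probability space, that is bounded by $M$ in $L_p$ and satisfies
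$$
(1-\eta)\,d(h,h')\leq\|f_h-f_{h'}\|_{L_2}\leq d(h,h')\qquad\text{for all } h,h'\in H.
$$
Set
$$
\Lambda(H,\eps)=\sup_{h\in H}\ \sup_{\rho\geq\sqrt\eps}\ \frac{M\,\Gamma(B(h,\rho))}{\rho^2}.
$$
\end{Definition}

\begin{Theorem}\label{thm:main}
For $2<p\leq\infty$ there are constants $c_0,c_1,c_2>0$ such that the following holds for every $H$ as above, whenever $\eps>0$, $0<\delta<1$ and $N$ satisfy \eqref{eq:conf}.
\begin{description}
\item{$(1)$} If $\Lambda(H,\eps)>c_1/\eta^2$, there are an $\eta$-copy $F$ of $H$ and finitely many targets with $\|Y\|_{L_p}\leq M$ with this property: for every procedure, even one that knows $\mu$, one of the targets gives
$$
\EL>\eps\quad\text{with probability at least } 1-\delta .
$$
\item{$(2)$} If $\Lambda(H,\eps)\leq c_2$, there is a procedure which, given $d$, the functions $(f_h)_{h\in H}$ and the values $\eps,M,p$, satisfies
$$
\EL\leq\eps\quad\text{with probability at least } 1-\delta
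$$
for every $1/2$-copy of $H$ and every target with $\|Y\|_{L_p}\leq M$.
\end{description}
\end{Theorem}

There is no logarithmic gap between the two parts. If $H$ is convex then $\Lambda(H,\eps/\lambda^2)\leq2\lambda\Lambda(H,\eps)$ for $0<\lambda\leq1$, so the gap is a constant factor in $\eps$. Condition \eqref{eq:conf} is necessary as well (Remark \ref{rem:conf}).

\begin{Remark}
Part (1) concerns the hardest class with the geometry of $H$. The class $H$ itself may be easier, for instance because of norm equivalence. The hard copy depends on $N$ and need not be convex.
\end{Remark}

\begin{Corollary}\label{cor:ellipsoid}
If $H$ is isometric to an ellipsoid with semi-axes $\lambda_1\geq\lambda_2\geq\cdots$, then
$$
\Lambda^q(H,\eps)\sim\frac1N\Big(\frac{M^2}{\eps}\Big)^{q/2}\sum_{i\leq N}\min\Big\{1,\frac{\lambda_i}{\sqrt\eps}\Big\}^q .
$$
\end{Corollary}

For comparison, consider an ellipsoid spanned by independent signs, with $f^*=0$. By the Kahane--Khintchine inequality, \eqref{eq:rad} requires that $N\gtrsim(M^2/\eps)^{q/2}\sum_{i}\min\{1,\lambda_i/\sqrt\eps\}^2$. Thus the exponent $2$ in the effective dimension can be raised to $q$, and no further.

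The functional $\Gamma$ also applies when the learner knows nothing about distances, as in \cite{MenLp}. It then has to be computed in the empirical metric. In the next two statements we make the usual measurability assumptions; it suffices that $F$ is countable.

\begin{Theorem}\label{thm:free}
For $2<p\leq\infty$ there are constants $c_0,\kappa>0$ for which the following holds. Assume \eqref{eq:bounded} and \eqref{eq:conf}, set $r=\sqrt\eps$, and suppose that
$$
M\Big(\E\,\Gamma^2_{\geq\kappa r/M}\big(F\cap(f^*+\rho D),L_2(\mu_N)\big)\Big)^{1/2}\leq\kappa^2r\rho\qquad\text{for every }\rho\geq r.
$$
Then a procedure that receives only $F$, $\eps,M,p$ and the sample satisfies $\EL\leq\eps$ with probability at least $1-\delta$.
\end{Theorem}

For $\beta>0$, say that a triplet has \emph{entropy exponent} $\beta$ if it satisfies \eqref{eq:bounded} with $M=1$, and there is a random variable $A$ with $\E A^2\leq1$ such that, for every $s\geq0$, $F$ contains an $A2^{-s/\beta}$-net in $L_2(\mu_N)$ of cardinality at most $2^{2^s}$.

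\begin{framed}
\begin{Corollary}\label{cor:entropy}
Let $N\geq2$ and set
$$
\eps_N=\begin{cases}N^{-2/(q+\beta)}&\text{if }\beta<q,\\ N^{-1/q}(\log N)^{1-1/p}&\text{if }\beta=q,\\ N^{-1/\beta}&\text{if }\beta>q.\end{cases}
$$
There are constants $c,C>0$, depending on $p$ and $\beta$, for which the following holds.
\begin{description}
\item{$\bullet$} On every triplet with entropy exponent $\beta$, the procedure of Theorem \ref{thm:free} attains accuracy $C\big(\eps_N+(N^{-1}\log(2/\delta))^{2/q}\big)$ with probability at least $1-\delta$.
\item{$\bullet$} If $N\geq N_0(p,\beta,\delta)$, then for every procedure there is a triplet with entropy exponent $\beta$ on which $\EL>c\eps_N$ with probability at least $1-\delta$.
\end{description}
\end{Corollary}
\end{framed}

For $p=\infty$ these are the rates of the upper bound in \cite{RST}. For $\beta>2$ the first average in \eqref{eq:rad} can be of order $N^{-1/\beta}$, and then \eqref{eq:rad} forces $\eps\gtrsim N^{-(p-2)/(\beta(p-1))}$. That exceeds $\eps_N$ by a power of $N$ for every $\beta>2$ and $p<\infty$. For example, when $p=6$ and $\beta=4$ it is $N^{-1/5}$, whereas the minimax rate is $N^{-1/4}$.

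\section{The construction}\label{sec:construction}
By homogeneity we assume from now on that $M=1$.

\subsection{Weights and trees}
Call a positive sequence $(b_s)_{s=0}^S$ \emph{regular} if
$$
\big\|(b_su_s^{-1/q})_s\big\|_{\ell_p}\leq1\quad\text{and}\quad2^{1/(2q)}\leq b_{s+1}/b_s\leq2 .
$$
Given a nonzero $a\geq0$, put
\begin{equation}\label{eq:smooth}
b_s=u_s^{1/q}\sum_{i=0}^Sa_i2^{-|s-i|/(2q)}.
\end{equation}
Then $b_s\geq\sum_{i\leq s}a_iu_i^{1/q}$. By Young's inequality, $b/(C\|a\|_{\ell_p})$ is regular for a suitable constant $C$. Hence, up to a constant factor, it suffices to consider regular weights in the definition of $\Gamma$.

The \emph{level} of an integer $n\geq2$ is the largest $s\leq S$ with $2^{2^s}\leq n$. For that $s$ set $b[n]=b_s$, and set $b[1]=0$.

\begin{Definition}
A \emph{tree of radius $\rho$} in $T$ is a finite rooted tree in which each vertex $v$ carries a point $t_v\in T$, subject to the following rule. If $v$ has depth $k$, set $\rho_v=100^{-k}\rho$. The points carried by the children of $v$ are within distance $\rho_v$ of $t_v$, and their mutual distances exceed $\rho_v/20$.

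Let $n_v$ be the number of children of $v$, and let $s(v)$ be the level of $n_v$ when $n_v\geq2$. A \emph{branch} is a path from the root to a leaf. The \emph{weight} of the tree is the minimum over branches of $\sum_v\rho_vb[n_v]$, where $v$ runs over the internal vertices of the branch.
\end{Definition}

\begin{Theorem}\label{thm:tree}
Let $T$ be totally bounded with diameter at most $2r$, and let $b$ be regular. There is a tree in $T$ of radius at most $2r$ whose weight $\tau$ satisfies
$$
\inf_{(T_s)}\sup_{t\in T}\sum_{s=0}^Sb_sd(t,T_s)\lesssim\tau+rb_0 .
$$
\end{Theorem}
The proof is given in Section \ref{sec:tree}.

\subsection{The copy and the targets}
Under the assumption of part (1) of Theorem \ref{thm:main}, there are $h_0\in H$ and $r\geq\sqrt\eps$ for which $T=B(h_0,r)$ satisfies $\Gamma(T)>c_1r^2/\eta^2$. Let $s_0$ be the smallest integer with $2^{s_0}\geq Nr^q$. By \eqref{eq:conf},
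$$
2^{s_0}\geq c_0\log(2/\delta)\geq2\quad\text{and}\quad r^q\leq u_{s_0}<2r^q .
$$
A regular sequence satisfies $b_s\leq r$ for $s<s_0$. Thus, if $c_1$ is large, Theorem \ref{thm:tree} provides a regular $b$ and a tree in $T$ of weight $\gtrsim c_1r^2/\eta^2$.

Call a vertex \emph{active} if its level is at least $s_0$ and exceeds the levels of all its ancestors. An inactive internal vertex $v$ either has $b[n_v]\leq r$, or has an active ancestor whose level is at least $s(v)$. Since the radii decrease geometrically, it follows, again for large $c_1$, that on every branch $\omega$,
\begin{equation}\label{eq:active}
\sum_{v\in\omega,\ v\text{ active}}\rho_vb_{s(v)}\gtrsim c_1r^2/\eta^2 .
\end{equation}
For a vertex $w$ with parent $v$ set $\alpha_w=\rho_v/80$. Let $W$ be the set of children of active vertices, and for $w\in W$ let $k(w)$ be the level of its parent. Along any branch, $k(w)$ is strictly increasing.

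\begin{framed}
\begin{description}
\item{$(1)$} Let $X=(x,\iota,\sigma)$ have independent components. Here $x$ has law $\nu$ and $\sigma$ is uniform in $\{-1,1\}^W$. The index $\iota$ equals $s$ with probability $m_s=u_s/8$ for $s_0\leq s\leq S$, and equals $0$ otherwise. For $w\in W$ set
$$
e_w=m_{k(w)}^{-1/2}\,\sigma_w\IND_{\{\iota=k(w)\}} .
$$
\item{$(2)$} Set $\psi_w(h)=\min\{\alpha_w,(2\alpha_w-d(h,t_w))_+\}$ and
$$
\phi(h)=\sum_{w\in W}\psi_w(h)e_w,\qquad f_h=(1-\eta)h(x)+\eta\,\phi(h).
$$
\item{$(3)$} Given a branch $\omega$, let $y=\sigma_w$ if $\iota=k(w)$ for some $w\in\omega\cap W$. Otherwise let $y$ be an independent random sign. With $g_0=(1-\eta)h_0(x)$, set
$$
Y_\omega=g_0+\frac{\eta y}{3}\sum_{s=s_0}^Sb_sm_s^{-1/2}\IND_{\{\iota=s\}} .
$$
\end{description}
\end{framed}

The functions $e_w$ are orthonormal, they are orthogonal to all functions of $x$, and $\|e_w\|_{L_p}=m_{k(w)}^{-1/q}$. Also,
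$$
\E(Y_\omega|X)=g_0+\eta\theta_\omega,\qquad\text{where}\quad\theta_\omega=\frac13\sum_{w\in\omega\cap W}b_{k(w)}e_w .
$$
Therefore the risk $R_\omega$ associated with $Y_\omega$ satisfies, for every $f\in L_2(\mu)$,
\begin{equation}\label{eq:risk}
R_\omega(f)-R_\omega(g_0)=\|f-g_0\|_{L_2}^2-2\eta\langle f-g_0,\theta_\omega\rangle .
\end{equation}

\subsection{Properties of the construction}
We will verify three properties.
\begin{description}
\item{$(\clubsuit)$} $F=\{f_h:h\in H\}$ is an $\eta$-copy of $H$, and $\|Y_\omega\|_{L_p}\leq1$ for every $\omega$.
\item{$(\diamondsuit)$} For every $\omega$ there is $f\in F$ with $R_\omega(f)\leq R_\omega(g_0)-2r^2$.
\item{$(\heartsuit)$} For every procedure there is $\omega$ for which $R_\omega(\hat f)>R_\omega(g_0)-r^2$ with probability at least $1-\delta$.
\end{description}
In words, the class always contains a substantial improvement on $g_0$, but no procedure can find one, inside the class or outside it. Since $r^2\geq\eps$, part (1) of Theorem \ref{thm:main} follows from these properties.

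\section{Towards $(\diamondsuit)$: Finding a tree}\label{sec:tree}
The argument adapts Talagrand's greedy partitioning scheme \cite{Tal92,TalBook} to truncated, weighted sums.

\begin{proof}[Proof of Theorem \ref{thm:tree}]
Set $r_j=2r\cdot10^{-j}$ and choose $J$ with $r_J\sum_sb_s\leq rb_0$. Consider the trees of radius $r_j$ whose root carries $t$, and in which all vertices with $\rho_v\leq r_J$ are leaves. Let $\tau_j(t)$ be the largest weight of such a tree. Each $\tau_j$ takes finitely many values. Let $\tau$ be the largest value of $\tau_0$ and $\tau_1$.

We construct partitions ${\cal A}_0,\dots,{\cal A}_J$ of $T$, where the cells of ${\cal A}_j$ have diameter at most $r_j$. Set ${\cal A}_0=\{T\}$. To split $A\in{\cal A}_j$, proceed as follows for $\ell=1,2,\dots$. Let $t_\ell$ maximize $\tau_{j+2}$ over what remains of $A$, and remove, as the $\ell$-th piece, all remaining points within distance $r_j/20$ of $t_\ell$. The process ends because $T$ is totally bounded. Let $\ell_j(t)$ be the index of the piece that contains $t$.

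If $\ell_j(t)=\ell$, then $t_1,\dots,t_\ell$ can serve as the children of a root that carries $t$, and $\tau_{j+2}(t_i)\geq\tau_{j+2}(t)$ for $i\leq\ell$. Hence $\tau_j(t)\geq r_jb[\ell_j(t)]+\tau_{j+2}(t)$. Summing over $j$,
\begin{equation}\label{eq:telescope}
\sum_{j<J}r_jb[\ell_j(t)]\leq2\tau\qquad\text{for every }t\in T.
\end{equation}

Give the cell of ${\cal A}_j$ that contains $t$ the price $\prod_{i<j}4\ell_i^2(t)$. The sum of the reciprocal prices of all cells with $j\geq1$ is at most $\sum_{j\geq1}(\pi^2/24)^j<1$. Thus at most $2^{2^s}$ cells, including $T$, have price at most $2^{2^s}$. Form $T_s$ by selecting a point from each of them.

Fix $t$, and let $j(s)$ be the largest $j\leq J$ for which the cell of $t$ in ${\cal A}_j$ has price at most $2^{2^s}$. Then $d(t,T_s)\leq r_{j(s)}$, and the indices with $j(s)=J$ contribute at most $rb_0$ to the sum. If $j(s)=j<J$, then
$$
2^s<\sum_{i\leq j}\big(2+2\log_2\ell_i(t)\big).
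$$
Let $k_i$ be the level of $\ell_i(t)$, with $k_i=0$ if $\ell_i(t)=1$. Either $k_i\geq s$ for some $i\leq j$, or all these levels are smaller than $s$. In the second case $\log_2\ell_i(t)<2^{k_i+1}$, so $2^s\leq6\sum_{i\leq j}2^{k_i}$. Since $b_s$ is increasing and $2^{-s}b_s$ is nonincreasing, in both cases
$$
b_s\leq6\sum_{i\leq j}b_{k_i}\leq6\sum_{i\leq j}\big(b_0+b[\ell_i(t)]\big).
$$
As $b$ grows geometrically, the same bound holds, up to a constant, for $\sum_{\{s:j(s)=j\}}b_s$. Multiply by $r_j$, sum over $j<J$ and apply \eqref{eq:telescope}.
\end{proof}

\section{$(\clubsuit)$, $(\diamondsuit)$, $(\heartsuit)$ --- and the proof of the lower bound}

\subsection{$(\clubsuit)$ --- The geometry is preserved}
In this subsection balls are taken in $L_2(\nu)$. The balls $t_w+2\alpha_wD$ that correspond to siblings are disjoint. If $w'$ is a descendant of $w$, and $v$ is the parent of $w$, then
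$$
d(t_{w'},t_w)+2\alpha_{w'}\leq\frac{\rho_v}{99}+\frac{\rho_v}{4000}<\alpha_w ,
$$
so $t_{w'}+2\alpha_{w'}D\subset t_w+\alpha_wD$. This has two consequences. For each $h$, the vertices with $\psi_w(h)\neq0$ lie on one branch. Moreover, the annuli $\{h:\alpha_w<d(h,t_w)<2\alpha_w\}$ are pairwise disjoint.

Along a segment $[h,h']\subset L_2(\nu)$, each $\psi_w$ is $1$-Lipschitz, and its derivative vanishes almost everywhere outside its own annulus. Integrating,
\begin{equation}\label{eq:lip}
\sum_{w\in W}|\psi_w(h)-\psi_w(h')|\leq d(h,h').
\end{equation}
Hence $\|f_h-f_{h'}\|_{L_2}\leq d(h,h')$, and the lower bound $(1-\eta)d(h,h')$ follows from orthogonality.

The sum of the $\alpha_w$ along a branch is at most $3r/80$, and $m_{s_0}^{-1/q}\leq3/r$. Thus $\|\phi(h)\|_{L_2}\leq r$ and $\|\phi(h)\|_{L_p}\leq1$, which gives $\|f_h\|_{L_p}\leq1$. Finally, by regularity,
$$
\|Y_\omega-g_0\|_{L_p}=\frac\eta3\big\|(b_sm_s^{-1/q})_{s\geq s_0}\big\|_{\ell_p}\leq\frac{8^{1/q}}3\,\eta\leq\eta ,
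$$
and so $\|Y_\omega\|_{L_p}\leq1$. \qed

\begin{Remark}\label{rem:empirical}
The empirical geometry is controlled as well. Set $A_0^2=\max_s\mu_N(\iota=s)/m_s$. By \eqref{eq:lip},
$\|\phi(h)-\phi(h')\|_{L_2(\mu_N)}\leq A_0\,d(h,h')$, and $\E A_0^2\leq1+\sum_s(Nm_s)^{-1/2}\lesssim1$.
\end{Remark}

\subsection{$(\diamondsuit)$ --- The class contains a good function}
Let $h\in T$ be the point carried by the leaf of $\omega$. By the inclusions above, $\psi_w(h)=\alpha_w$ for every $w\in\omega\cap W$. Also, $\|f_h-g_0\|_{L_2}\leq r$. By \eqref{eq:risk},
$$
R_\omega(f_h)-R_\omega(g_0)\leq r^2-\frac{\eta^2}{120}\sum_{v\in\omega,\ v\text{ active}}\rho_vb_{s(v)} .
$$
By \eqref{eq:active}, this is at most $-2r^2$ when $c_1$ is large enough. \qed

\subsection{$(\heartsuit)$ --- No procedure finds a good function}
We use a vector-valued form of the second moment method from minimax testing \cite{IS}. Write $\hat f-g_0=\lambda\hat e$ with $\|\hat e\|_{L_2}=1$. Minimizing \eqref{eq:risk} over $\lambda$ gives
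$$
R_\omega(\hat f)-R_\omega(g_0)\geq-\langle\hat e,\theta_\omega\rangle^2 .
$$
Select $\omega$ at random, starting from the root and moving at each step to a uniformly chosen child. It suffices to show that $|\langle\hat e,\theta_\omega\rangle|<r$ with probability at least $1-\delta$ with respect to both $\omega$ and the sample.

The sample is a function of $N$ independent copies of $(X,y)$, and that function does not depend on $\omega$. Let $P_0$ be the law under which $y$ is a random sign independent of $X$. Given $\omega$, the density of $(X,y)$ with respect to $P_0$ is
$$
1+y\sum_{w\in\omega\cap W}\sigma_w\IND_{\{\iota=k(w)\}} .
$$
Hence the densities $Z_\omega$ of the whole sample satisfy
$$
\E_0Z_\omega Z_{\omega'}=\Big(1+\sum_{w\in\omega\cap\omega'\cap W}m_{k(w)}\Big)^N .
$$
Set $e^+=\sum_w|\langle\hat e,e_w\rangle|e_w$, so that $\|e^+\|_{L_2}\leq1$. The coefficients of $\theta_\omega$ are nonnegative, and therefore $|\langle\hat e,\theta_\omega\rangle|\leq\langle e^+,\theta_\omega\rangle$. With $\omega'$ an independent copy of $\omega$,
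\begin{equation}\label{eq:second}
\E|\langle\hat e,\theta_\omega\rangle|\leq\E_0\big\langle e^+,\E_\omega Z_\omega\theta_\omega\big\rangle
\leq\Big(\E_{\omega,\omega'}\big[\langle\theta_\omega,\theta_{\omega'}\rangle\,\E_0Z_\omega Z_{\omega'}\big]\Big)^{1/2}.
\end{equation}

Pairs with $\omega\cap\omega'\cap W=\emptyset$ contribute nothing to the right-hand side. Suppose that the last vertex $w$ of $\omega\cap\omega'\cap W$ has $k(w)=s$. Because $k$ is strictly increasing along a branch,
$$
\E_0Z_\omega Z_{\omega'}\leq(1+2m_s)^N\leq e^{2^s/4}\quad\text{and}\quad
\langle\theta_\omega,\theta_{\omega'}\rangle\lesssim b_s^2\leq u_s^{2/q}\leq2^{s-s_0+1}r^2 .
$$
The branch $\omega$ contains at most one vertex with $k(w)=s$. Its parent has at least $2^{2^s}$ children, so $\omega'$ passes through it with probability at most $2^{-2^s}$. Thus the square of the right-hand side of \eqref{eq:second} is
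$$
\lesssim r^2\sum_{s\geq s_0}2^{s-s_0}\,2^{-2^s}e^{2^s/4}\lesssim r^2\exp(-2^{s_0}/4).
$$
By Markov's inequality, $Pr(|\langle\hat e,\theta_\omega\rangle|\geq r)\leq C\exp(-2^{s_0}/8)$, which is at most $\delta$ if $c_0$ is large enough. This proves $(\heartsuit)$, and with it part (1) of Theorem \ref{thm:main}. \qed

\begin{Remark}\label{rem:conf}
A standard two-point argument shows that \eqref{eq:conf} is needed. Suppose that $H$ contains $h_0,h_1$ at distance $r=\sqrt\eps\leq1/20$. Let $e=m^{-1/2}\sigma\IND_E$, where the sign $\sigma$, the event $E$ and $x$ are independent and $Pr(E)=m=(10r)^q$. Set
$$
f_h=\tfrac12\big(h+(\min\{d(h,h_0),r\}-r/2)\,e\big),\qquad Y_\pm=\tfrac12(h_0\pm10re).
$$
Then $(\clubsuit)$ and $(\diamondsuit)$ hold with $\eta=1/2$ and $g_0=h_0/2$, and no function improves on $g_0$ for both targets. The two samples coincide when they miss $E$. So for one of the targets a procedure fails with probability at least $(1-m)^N/2$. For $\delta\leq1/4$ this forces $N\gtrsim r^{-q}\log(2/\delta)$.
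\end{Remark}

\section{$(\spadesuit)$ --- The procedures}
Both procedures have the same last step. It is a version of the idea of discarding poor functions and then using the convexity of the risk \cite{Aud,LM,MenUn}. Set $r=\sqrt\eps$. As $R\leq4$ on $F$, we may assume that $r<2$.

\begin{Definition}
Let $\B$ and $\hat d$ be functions on $F\times F$, with $\hat d$ a bounded pseudometric. They satisfy $(\spadesuit)$ if
\begin{align*}
|\B(f,g)-(R(f)-R(g))|&\leq\tfrac1{40}\big(r^2+\hat d^2(f,g)\big)&&\text{whenever }f^*\in\{f,g\},\\
\|f-g\|_{L_2}^2&\geq\tfrac14\hat d^2(f,g)-\tfrac1{40}\big(r^2+\hat d^2(f,f^*)+\hat d^2(g,f^*)\big)&&\text{for all }f,g\in F .
\end{align*}
\end{Definition}

\begin{framed}
Let $\hat F$ be the set of $f\in F$ that satisfy $\B(f,g)\leq(r^2+\hat d^2(f,g))/40$ for every $g\in F$, and let $\Delta$ be its $\hat d$-diameter. Select $f_1,f_2\in\hat F$ with $\hat d^2(f_1,f_2)\geq\Delta^2-r^2$, and return $\hat f=(f_1+f_2)/2$. If $\hat F$ is empty, return any element of $F$.
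\end{framed}
Note that $\hat f\in F$ when $F$ is convex.

\begin{Lemma}\label{lem:select}
If $(\spadesuit)$ holds then $R(\hat f)\leq R(f^*)+r^2/2$.
\end{Lemma}
\begin{proof}
By the first condition, $f^*\in\hat F$ and $R(f)-R(f^*)\leq(r^2+\Delta^2)/20$ for every $f\in\hat F$. Since $R(\hat f)=\frac12(R(f_1)+R(f_2))-\frac14\|f_1-f_2\|_{L_2}^2$, the second condition gives
\[
R(\hat f)-R(f^*)\leq\frac{r^2+\Delta^2}{20}-\frac{\Delta^2-r^2}{16}+\frac{r^2+2\Delta^2}{160}\leq\frac{r^2}2 .\qedhere
\]
\end{proof}

\subsection{From tails to weights}
Define the norms
$$
\|Z\|_{(s)}=\inf\big\{\|Z_1\|_{L_1}+\sqrt{u_s}\,\|Z_2\|_{L_2}:Z=Z_1+Z_2\big\}.
$$
Since $u_S>1/2$, one has $\|Z\|_{L_1}\leq2\|Z\|_{(S)}$. Splitting $\xi$ at height $z\geq0$ shows that
\begin{equation}\label{eq:product}
\|g\xi\|_{(s)}\leq\|g\|_{L_2}\big(\|\xi\IND_{\{|\xi|>z\}}\|_{L_2}+z\sqrt{u_s}\big).
\end{equation}
By H\"older's inequality, $\|\xi\IND_E\|_{L_2}\leq\|\xi\|_{L_p}Pr^{1/q}(E)$. The choice $z=\|\xi\|_{L_p}u_s^{-1/p}$ therefore gives
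\begin{equation}\label{eq:crude}
\|g\xi\|_{(s)}\leq2u_s^{1/q}\|g\|_{L_2}\|\xi\|_{L_p}.
\end{equation}
The next lemma shows that one $\xi$ cannot be extremal in \eqref{eq:crude} at many levels. Let $\xi^*(u)=\inf\{z\geq0:Pr(|\xi|>z)\leq u\}$ and fix $C_0=4e^{40}$.

\begin{Lemma}\label{lem:tails}
Let $M_0\geq\max\{1,\|\xi\|_{L_p}\}$ and $0\leq s_0\leq S$, and suppose that
\begin{equation}\label{eq:quantile}
\xi^*(C_0u_s)\leq z_s\leq1+\xi^*(u_s/C_0)\qquad\text{for }s_0\leq s\leq S .
\end{equation}
Set $a_s=z_su_s^{1/p}+M_0\IND_{\{s=s_0\}}$ for $s\geq s_0$ and $a_s=0$ otherwise, and define $b$ by \eqref{eq:smooth}. Then $\|a\|_{\ell_p}\lesssim M_0$, and for every $s\geq s_0$ and $g\in L_2$,
$$
b_s\geq u_{s_0}^{1/q}\quad\text{and}\quad\|g\xi\|_{(s)}\lesssim b_s\|g\|_{L_2}.
$$
\end{Lemma}
\begin{proof}
As $\xi^*$ is nonincreasing, $\sum_su_s\,\xi^*(u_s/C_0)^p\leq2C_0\E|\xi|^p$. This proves the first claim, which is obvious for $p=\infty$. Next,
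$$
b_s\geq\sum_{i\leq s}a_iu_i^{1/q}=M_0u_{s_0}^{1/q}+\sum_{i=s_0}^sz_i\sqrt{u_i}.
$$
If $|\xi|>z_s$, then either $|\xi|>z_{s_0}$, or $z_{i+1}<|\xi|\leq z_i$ for some $s_0\leq i<s$. Since $Pr(|\xi|>z_i)\leq C_0u_i$,
$$
\|\xi\IND_{\{|\xi|>z_s\}}\|_{L_2}\leq M_0(C_0u_{s_0})^{1/q}+\sum_{i=s_0}^{s-1}z_i\sqrt{C_0u_{i+1}}\lesssim b_s .
$$
Now apply \eqref{eq:product} with $z=z_s$.
\end{proof}

\subsection{Known distances}
Following \cite{BM}, we add up robust mean estimates along a chain. The additional step is that the chain is selected only after the tail of the residual has been estimated.

Set aside two disjoint sub-samples of size $2^{S-1}$. At level $1\leq s\leq S$, split each one into $2^{s-1}$ blocks of size $2^{S-s}\in(1/(2u_s),1/u_s]$. If each block is bad with probability at most $1/C_0$, independently of the others, then at least half of them are bad with probability at most $(2/\sqrt{C_0})^{2^{s-1}}=\exp(-10\cdot2^s)$.

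Let ${\rm Med}_s(Z)$ be a median of the block averages of $Z$ in the second sub-sample. The expected absolute error of one block average is at most $2\|Z\|_{(s)}$. Thus, by Markov's inequality,
\begin{equation}\label{eq:mom}
|{\rm Med}_s(Z)-\E Z|\lesssim\|Z\|_{(s)}\quad\text{with probability at least }1-\exp(-10\cdot2^s).
\end{equation}

\begin{Lemma}\label{lem:local}
Let $F$ be a $1/2$-copy of $H$. Let $\kappa\leq1/8$ and $\rho\leq4$ satisfy $N(\kappa\rho)^q\geq2$, and let $s_0$ be the smallest integer with $u_{s_0}^{1/q}\geq\kappa\rho$. If $v\in H$ and $\Gamma(B(v,2\rho))\leq\kappa^2\rho^2$, there is an estimator $\hat R_{v,\rho}$ such that, with probability at least $1-\exp(-2^{s_0+1})$,
$$
\sup_{h\in B(v,2\rho)}\big|\hat R_{v,\rho}(h)-(R(f_h)-R(f_v))\big|\lesssim\kappa\rho^2 .
$$
\end{Lemma}
\begin{proof}
Note that $1\leq s_0\leq S$ and $u_{s_0}^{1/q}\leq2\kappa\rho$. Set $\xi=f_v-Y$. For $s\geq s_0$, take a median of the block maxima of $|\xi|$ in the first sub-sample, and round it up to an integer $z_s$. A block maximum exceeds $\xi^*(u_s/C_0)$ with probability at most $1/C_0$. It is smaller than $\xi^*(C_0u_s)$ with probability at most $e^{-C_0/2}\leq1/C_0$. Hence \eqref{eq:quantile} fails with probability at most $2\sum_{s\geq s_0}\exp(-10\cdot2^s)$.

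Condition on a first sub-sample for which \eqref{eq:quantile} holds, and let $b$ be as in Lemma \ref{lem:tails} with $M_0=2$. The learner knows $b$ and $d$, and can select an admissible sequence in $B(v,2\rho)$ with
$$
\sup_{h\in B(v,2\rho)}\sum_sb_sd(h,T_s)\lesssim\kappa^2\rho^2 .
$$
Let $\pi_sh$ be a nearest point to $h$ in $T_s$, put $\ell_h=(f_h-Y)^2$, and define
$$
\hat R_{v,\rho}(h)={\rm Med}_{s_0}(\ell_{\pi_{s_0}h}-\ell_v)+\sum_{s=s_0}^{S-1}{\rm Med}_s(\ell_{\pi_{s+1}h}-\ell_{\pi_sh}).
$$
At most $\exp(3\cdot2^s)$ functions appear at level $s$. By the union bound, \eqref{eq:quantile} and all the corresponding instances of \eqref{eq:mom} hold with the stated probability.

By \eqref{eq:crude}, the error of the first term is $\lesssim\rho u_{s_0}^{1/q}\lesssim\kappa\rho^2$. For $h,h'\in B(v,2\rho)$ write
$$
\ell_h-\ell_{h'}=(f_h-f_{h'})(f_h+f_{h'}-2f_v)+2(f_h-f_{h'})\xi .
$$
The first summand has $L_1$ norm at most $4\rho\,d(h,h')$. Lemma \ref{lem:tails} controls the second, and also gives $\rho\leq b_s/\kappa$. Hence
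$$
\|\ell_h-\ell_{h'}\|_{(s)}\lesssim\kappa^{-1}b_s\,d(h,h')\qquad\text{for }s\geq s_0 .
$$
Thus the errors of the remaining terms, together with $|\E(\ell_h-\ell_{\pi_Sh})|\leq2\|\ell_h-\ell_{\pi_Sh}\|_{(S)}$, add up to $\lesssim\kappa^{-1}\sum_sb_sd(h,T_s)\lesssim\kappa\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part (2)]
Fix $\kappa$ so small that the error in Lemma \ref{lem:local} is at most $\rho^2/320$, and set $c_2=\kappa^2/4$. Let $H_0$ be a finite $\eps/8$-net of $H$, and let $h^*$ minimize $R(f_h)$ over $H_0$. Since $R$ is $4$-Lipschitz on $F$, one has $R(f_{h^*})\leq\inf_FR+\eps/2$. By Lemma \ref{lem:select}, it suffices to verify $(\spadesuit)$ for $\{f_h:h\in H_0\}$. With $\hat d=d$, the second condition is immediate.

For each $\rho=2^jr\leq4$, $j\geq0$, fix a maximal $\rho$-separated set $V_\rho\subset H$. Given $h,h'\in H_0$, take the smallest such $\rho$ with $\rho\geq d(h,h')$, choose $v\in V_\rho$ with $d(v,h')\leq\rho$, and set
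$$
\B(f_h,f_{h'})=\hat R_{v,\rho}(h)-\hat R_{v,\rho}(h').
$$
If $h^*\in\{h,h'\}$ then $v\in V_\rho\cap B(h^*,2\rho)$. That set has at most $2^{2^{s_0}}$ points, where $s_0=s_0(\rho)$ is as in Lemma \ref{lem:local}. Indeed, otherwise a weight supported on $s_0$ would give $\Gamma(B(h^*,2\rho))\geq\kappa\rho^2/2>\kappa^2\rho^2$.

Therefore, with probability at least $1-\sum_{j\geq0}\exp(-N(\kappa2^jr)^q)$, the conclusion of Lemma \ref{lem:local} holds for all these pairs $(v,\rho)$. For large $c_0$ this probability is at least $1-\delta$. On that event, whenever $h^*\in\{h,h'\}$, the error of $\B(f_h,f_{h'})$ is at most $\rho^2/160\leq(r^2+d^2(h,h'))/40$.
\end{proof}

\subsection{Unknown distances}
Here the procedure uses clipped empirical means, and chaining appears only in the analysis.

\begin{proof}[Proof of Theorem \ref{thm:free}]
Let $\kappa\leq1/8$, let $s_0$ be the smallest integer with $u_{s_0}^{1/q}\geq\kappa r$, and set $K=2u_{s_0}^{-1/p}$. For $c_0$ large in terms of $\kappa$, one has $1\leq s_0\leq S$ and
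$$
K\sqrt{u_{s_0}}\leq4\kappa r,\qquad\|(f-Y)\IND_{\{|f-Y|>K\}}\|_{L_2}\leq4\kappa r\quad\text{for every }f\in F.
$$
Let $g_f$ be $f-Y$ clipped to $[-K,K]$, and put $g_*=g_{f^*}$. Then
\begin{equation}\label{eq:clip}
|R(f)-\E g_f^2|\leq16\kappa^2r^2,\qquad0\leq\|f-f'\|_{L_2}-\|g_f-g_{f'}\|_{L_2}\leq8\kappa r .
\end{equation}
Denoting the empirical mean by $P_N$, set
$$
\B(f,f')=P_N(g_f^2-g_{f'}^2),\qquad\hat d^2(f,f')=P_N(g_f-g_{f'})^2 .
$$
Note that $\hat d$ is dominated by the $L_2(\mu_N)$ distance. For $\rho\geq r$ let $B_\rho=F\cap(f^*+\rho D)$ and
$$
\Q_\rho=\sup_{f,f'\in B_\rho}|(P_N-\E)(g_f-g_{f'})^2|,\qquad\M_\rho=\sup_{f\in B_\rho}|(P_N-\E)g_*(g_f-g_*)| .
$$
Let $G=\Gamma_{\geq\kappa r}(B_\rho,L_2(\mu_N))$ and let $\hat\rho$ be the $\hat d$-diameter of $B_\rho$. Then $(\E G^2)^{1/2}\leq\kappa^2r\rho$ and $\hat\rho^2\leq4\rho^2+\Q_\rho$.

To bound the expectations of $\Q_\rho$ and $\M_\rho$, symmetrize and condition on the sample. In the rest of this proof $\|\cdot\|_{(s)}$ refers to the empirical measure. By Hoeffding's inequality, for $x\geq1$,
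$$
Pr_\eps\Big(\Big|\frac1N\sum_{i=1}^N\eps_iZ_i\Big|>x\|Z\|_{(s)}\Big)\leq2\exp(-x^22^{s-1}).
$$
Thus, given at most $\exp(3\cdot2^s)$ functions at each level $s$, the largest of the ratios $|N^{-1}\sum_i\eps_iZ_i|/\|Z\|_{(s)}$ has expectation $\lesssim1$.

\emph{The quadratic term.} A weight supported on $s_0$ yields a net of $B_\rho$ of cardinality at most $2^{2^{s_0}}$ and mesh at most $G/(\kappa r)$, up to an arbitrarily small error. Replacing $f,f'$ by net points changes $(g_f-g_{f'})^2$ by at most $4\hat\rho G/(\kappa r)$ in $L_1(P_N)$. Also, $\|(g_f-g_{f'})^2\|_{(s_0)}\leq2K\sqrt{u_{s_0}}\,\hat\rho$. Hence
$$
\E\Q_\rho\lesssim\E\Big[\hat\rho\Big(\kappa r+\frac G{\kappa r}\Big)\Big]\lesssim\kappa\rho\,(\rho^2+\E\Q_\rho)^{1/2}.
$$
It follows that $\E\Q_\rho\lesssim\kappa\rho^2$ and $\E\hat\rho\lesssim\rho$.

\emph{The multiplier term.} Apply Lemma \ref{lem:tails} to the empirical measure, with $\xi=g_*$, $z_s=\xi^*(u_s)$ and $M_0=1+\|g_*\|_{L_p(P_N)}$. Note that $\E M_0^2\leq9$. Select an almost optimal admissible sequence in $B_\rho$ for the weights $(b_s)_{s\geq s_0}$, and write
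$$
g_f-g_*=(g_{\pi_{s_0}f}-g_*)+\sum_{s=s_0}^{S-1}(g_{\pi_{s+1}f}-g_{\pi_sf})+(g_f-g_{\pi_Sf}).
$$
Multiply by $g_*$. The first term has $(s_0)$-norm at most $K\sqrt{u_{s_0}}\,\hat\rho$. By Lemma \ref{lem:tails}, the $(s)$-norms of the middle terms and the $L_1(P_N)$ norm of the last one add up to $\lesssim M_0G$. Hence $\E\M_\rho\lesssim\E(\kappa r\hat\rho+M_0G)\lesssim\kappa\rho^2$.

\emph{Concentration.} The functions in both suprema are bounded by $4K^2$ and have $L_2$ norm at most $4K\rho$. By Talagrand's inequality (see \cite{BLM}), with probability at least $1-e^{-x}$ such a supremum exceeds twice its mean by at most $C(K\rho\sqrt{x/N}+K^2x/N)$. Use this for $\rho=2^jr$ and $x=4^j2^{s_0}$, $j\geq0$. By \eqref{eq:conf}, with probability at least $1-\delta$,
$$
\Q_\rho+\M_\rho\lesssim\kappa\rho^2\qquad\text{for every }\rho\geq r .
$$
Set $\rho_f=\max\{r,\|f-f^*\|_{L_2}\}$. On that event, \eqref{eq:clip} and the identity $g_f^2-g_*^2=(g_f-g_*)^2+2g_*(g_f-g_*)$ give
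$$
\big|\hat d^2(f,f')-\|f-f'\|_{L_2}^2\big|\lesssim\kappa(\rho_f^2+\rho_{f'}^2),\qquad
|\B(f,f^*)-(R(f)-R(f^*))|\lesssim\kappa\rho_f^2 .
$$
For small $\kappa$, the first estimate with $f'=f^*$ shows that $\rho_f^2\leq2(r^2+\hat d^2(f,f^*))$. Thus $(\spadesuit)$ holds when $\kappa$ is a small enough constant, and Lemma \ref{lem:select} completes the proof.
\end{proof}

\section{Three computations of $\Gamma$}

\begin{proof}[Proof of Corollary \ref{cor:ellipsoid}]
Let ${\cal E}\subset\ell_2$ be the ellipsoid, and let ${\cal E}_\rho$ have semi-axes $\min\{\lambda_i,\rho\}$. Then ${\cal E}_\rho\subset B(0,\rho)$, and $B(h,\rho)\subset h+3{\cal E}_\rho$ for every $h$. Since $\min\{\lambda_i,\rho\}/\rho^2$ decreases with $\rho$, it suffices to prove that for every ellipsoid,
$$
\Gamma({\cal E})\sim\Phi:=\Big(\frac1N\sum_{i\leq N}\lambda_i^q\Big)^{1/q}.
$$
Let $t^{(i)}$ be the restriction of $t$ to the coordinates in $[2^i,2^{i+1})$.

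For the lower bound, fix $x\geq0$ with $\|x\|_{\ell_2}\leq1$, and let $t^{(s)}$ be uniform in the ball of radius $x_s\lambda_{2^{s+1}}$. Then $t\in{\cal E}$. Comparing volumes, $d(t,T_s)\geq x_s\lambda_{2^{s+1}}/4$ with probability at least $1/2$. Take expectations and optimize over $a$ and $x$. Since $1/p+1/2+1/q=1$, this gives
$$
\Gamma({\cal E})\geq\frac18\Big(\sum_{s\leq S}u_s\lambda_{2^{s+1}}^q\Big)^{1/q}.
$$
Also, $\Gamma({\cal E})\geq N^{-1/q}\lambda_1/2$, because ${\cal E}$ contains three $\lambda_1$-separated points. Together these show that $\Gamma({\cal E})\gtrsim\Phi$.

For the upper bound, let $t\in{\cal E}$. Then $\|t^{(i)}\|_2\leq x_i\lambda_{2^i}$ for some $\|x\|_{\ell_2}\leq1$. Set $y_i=\|t^{(i)}\|_2+4^{-i}\lambda_1$. For $i\leq s$, consider the balls of radii $4^{-l}\lambda_1$, $0\leq l\leq i$, in $\R^{2^i}$, and take a net of relative mesh $4^{i-s}$ in each. The union of these nets has log-cardinality $\lesssim2^i(s-i+1)$ and contains a point within $4^{i-s+1}y_i$ of $t^{(i)}$.

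Take the product of these sets over $i\leq s-C$, put zeros in the other coordinates, and project onto ${\cal E}$. If $C$ is a large absolute constant, the resulting sets $T_s$ are admissible, and
$$
d(t,T_s)\lesssim\lambda_{2^{S+1}}+\sum_{i\leq S}\min\{1,4^{i-s}\}y_i .
$$
For $\|a\|_{\ell_p}\leq1$ and $b$ as in \eqref{eq:smooth}, one has $\sum_sa_su_s^{1/q}\min\{1,4^{i-s}\}\leq b_i$. By H\"older's inequality,
\[
\sum_sa_su_s^{1/q}d(t,T_s)\lesssim\lambda_{2^{S+1}}+\sum_{i\leq S}b_iy_i\lesssim\Big(\sum_{i\leq S}u_i\lambda_{2^i}^q\Big)^{1/q}\lesssim\Phi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
In this proof constants may also depend on $\beta$. For $k\leq S$ set
$$
\Sigma(k)=\big\|(u_s^{1/q}2^{-s/\beta})_{k\leq s\leq S}\big\|_{\ell_{p'}}\sim
\begin{cases}u_k^{1/q}2^{-k/\beta}&\text{if }\beta<q,\\ N^{-1/q}(S-k+1)^{1/p'}&\text{if }\beta=q,\\ N^{-1/\beta}&\text{if }\beta>q.\end{cases}
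$$
With $s_0$ as in the proof of Theorem \ref{thm:free}, every subset of $F$ satisfies $\Gamma_{\geq\kappa r}\leq2A\Sigma(s_0)$ in $L_2(\mu_N)$. If $\beta<q$ then $\Sigma(s_0)\lesssim r^2(Nr^{q+\beta})^{-1/\beta}$, and otherwise $\Sigma(s_0)\lesssim\eps_N$. So Theorem \ref{thm:free} applies once $r^2\geq C\eps_N$ and \eqref{eq:conf} holds. This proves the upper bound.

For the lower bound, let $(\zeta_{s,i})$ be independent random signs and, for a small constant $c'$, set
$$
H=\Big\{c'\sum_{s=0}^S2^{-s/\beta}\zeta_{s,i_s}\ :\ 1\leq i_s\leq2^{2^s+1}\Big\}.
$$
This class is bounded by $1$. Specifying $i_0,\dots,i_{s-2}$ gives an $L_\infty$ net of cardinality at most $2^{2^s}$ and mesh $\lesssim c'2^{-s/\beta}$. By Remark \ref{rem:empirical}, if $c'$ is small then the triplets built from $H$ in Section \ref{sec:construction} have entropy exponent $\beta$.

Let $r^2=c\eps_N$, and let $k$ be the smallest integer with $2^k\geq r^{-\beta}$. For large $N$, \eqref{eq:conf} holds with $\eps=r^2$, and $S-k\gtrsim\log N$. Fixing $i_0,\dots,i_{k-1}$ leaves a set $T\subset H$ of diameter at most $r$. Let $(T_s)$ be admissible in $T$ and let $t$ be uniform in $T$. For $s\geq k$, with probability at least $1/2$ the index $i_s$ of $t$ differs from that of every point of $T_s$. In that case $d(t,T_s)\geq c'2^{-s/\beta}$. Hence $\Gamma(T)\gtrsim\Sigma(k)$.

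Finally, $\Sigma(k)\sim r^2(Nr^{q+\beta})^{-1/q}$ if $\beta<q$, and $\Sigma(k)\sim\eps_N$ otherwise. Thus $\Lambda(H,r^2)>4c_1$ when $c$ is small, and part (1) of Theorem \ref{thm:main} applies with $\eta=1/2$.
\end{proof}

If the supremum over $a$ in the definition of $\Gamma$ is moved inside the infimum, one obtains a truncated form of $N^{-1/q}\gamma_{q,p'}$, in the notation of \cite{TalBook}. Taking $a_s\equiv1$ gives the still larger functional corresponding to $\gamma_q$. The last computation shows that neither is equivalent to $\Gamma$. This is why the procedure in Lemma \ref{lem:local} looks at the data before selecting its nets.

\begin{Example}\label{ex:order}
Let $p<\infty$. Grow a rooted tree of depth $L$ in breadth-first order, giving the $j$-th internal vertex $v$ the level $s(v)=j$ and $2^{2^j}+1$ children. Let $S$ exceed all the levels, and let $(e_v)$ be orthonormal. Identify a branch $(v_0,\dots,v_L)$ with $\sum_{i<L}2^{-s(v_i)/q}e_{v_{i+1}}$, and let $T$ be the set of branches. Two branches that part at $v$ are at distance $\sim2^{-s(v)/q}$.

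Given an admissible sequence, there is a branch that moves from each of its vertices $v$ to a child not used by $T_{s(v)}$. Hence, with the supremum over $a$ inside, the functional is $\gtrsim N^{-1/q}L^{1/p'}$.

On the other hand, $\Gamma(T)\lesssim N^{-1/q}$. To see this, fix a regular $b_s=a_su_s^{1/q}$. Put in $T_s$ one branch through each child of a vertex of level at most $s-2$, and one through each internal vertex $v$ with $a_{s(v)}^p\geq2^{-s}$; if there are none, use any branch. Since the levels are distinct, there are at most $2^s$ vertices of the second kind, and $(T_s)$ is admissible.

Fix a branch $t=(v_i)$ and write $k_i=s(v_i)$. Let $I_i$ be the set of $s$ for which no element of $T_s$ passes through $v_{i+1}$. Then
$$
\sum_sb_sd(t,T_s)\lesssim\sum_{i<L}2^{-k_i/q}\sum_{s\in I_i}b_s .
$$
Always $I_i\subset[0,k_i+1]$, so the $i$-th term is $\lesssim N^{-1/q}a_{k_i}$. If $a_{k_j}^p\geq2^{-k_i/2}$ for some $j>i$, then $I_i\subset[0,k_i/2)$, and the term is $\lesssim N^{-1/q}2^{-k_i/(2q)}$. If $i<i'$ are consecutive among the remaining indices, then $a_{k_{i'}}\leq2^{-k_i/(2p)}$. Thus the whole sum is $\lesssim N^{-1/q}$.
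\end{Example}

\begin{Remark}
Our constants deteriorate as $p\to2$ and, in the lower bound, as $\eta\to0$. We do not know the correct functional for exactly isometric copies of a general convex class.
\end{Remark}

\end{document}
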